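# Exact Step-Size Regions for a Viscosity Scheme for Split Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to boundary cases, how far the two step sizes of the He–Du viscosity scheme can be enlarged when they are kept constant. For the full scheme, and for its version without fixed point constraints, we find the region in which every consistent problem with $u$-inverse strongly monotone operators is solved once the relaxation parameter is small enough. Outside that region, examples in dimension at most two fail for every relaxation parameter. When only the variational inequality in the image space is present and its step size exceeds $2u$, we also find the admissible range of the relaxation parameter. There the critical step size is $4u/(1-\sigma^2/\|A\|^2)$, where $A$ is the linear operator and $\sigma^2$ is the bottom of the spectrum of $AA^*$. This last result is sharp for every nonzero complex-linear $A$.

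## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $K\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. We write $P_C$ for the metric projection, $F(U)$ for the fixed point set of a mapping $U$, and
$$VI(C,T)=\{p\in C:\langle Tp,v-p\rangle\ge0\ \ \forall v\in C\}.$$
A mapping $T$ is *$u$-inverse strongly monotone* ($u$-ism), where $u>0$, if $\langle Tx-Ty,x-y\rangle\ge u\|Tx-Ty\|^2$ on its domain.

The split variational inequality problem of Censor, Gibali and Reich [1] asks for $p\in VI(C,T)$ with $Ap\in VI(K,S)$. In 2012, He and Du [2] added nonexpansive mappings $T_i:C\to C$ $(i\in\mathbb N)$ and $U:K\to K$, and sought a point of
$$\Omega=\Big\{p\in VI(C,T)\cap\bigcap_iF(T_i):\ Ap\in VI(K,S)\cap F(U)\Big\}.$$
With a constant step size $\beta$ and a starting point $x_1\in C$, their scheme is
$$
\begin{aligned}
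y_n&=P_C(I-\beta T)x_n,\qquad l_n=P_K(I-\beta S)Ay_n,\\
z_n&=(1-\theta)x_n+\theta W_nP_C\big(y_n+rA^*(Ul_n-Ay_n)\big),\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)z_n .
\end{aligned}\tag{1.1}
$$
Here $W_n$ is the $W$-mapping of the $T_i$ with weights $\lambda_i$, recalled in Section 2. Our standing assumptions are as follows:

- $T:C\to H_1$ and $S:H_2\to H_2$ are $u$-ism, and $\Omega\neq\emptyset$;
- $f:C\to C$ is a contraction with constant $\alpha<1$;
- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $\beta,r>0$, $\theta\in(0,1)$ and $0<\lambda_i\le\bar\lambda<1$.

We define $S$ on all of $H_2$ because $Ay_n$ need not lie in $K$. Put
$$\gamma=\beta/u,\qquad s=r\|A\|^2 .$$
By [2, Theorem 3.5], if $\gamma<2$ and $s<1$, then $x_n$ converges strongly to the unique point $q$ with $q=P_\Omega f(q)$. One of these restrictions is easily seen to be necessary.

**Example 1.1.** Let $\gamma\ge2$ and $C=K=H_1=H_2=\mathbb R$. Take $A=T_i=I$, $T=0$, $S=(2/\beta)I$ and $U=-I$. Then $\Omega=\{0\}$, but $z_n=x_n$. With $f\equiv1$ and $x_1=1$, the scheme stays at $1$.

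This example says nothing about $r$, or about the case $U=I$.

Larger parameter ranges have since been obtained from composition rules. In 2015, Combettes and Yamada [3] extended the relaxation range of forward–backward splitting in this way. Giselsson [4], Giselsson and Moursi [5], and Bartz, Dao and Phan [6] went beyond averaged mappings, which allows step sizes up to $4u$ after under-relaxation. The bound $4u$ also occurs in the continuous-time analysis of Abbas and Attouch [7], who asked whether a restriction is needed there. To our knowledge, the composition rule of [5, 6] gives the largest ranges available for the mapping iterated in (1.1). For $U=T_i=I$, it gives $s<3-\gamma$.

In this paper we find the true limits, apart from boundary cases. For sufficiently small $\theta$, they are as follows.

| Case of (1.1) | Region of convergence | Result |
|---|---|---|
| Full scheme | $\gamma<2$ and $s<\dfrac{4-\gamma-2\lambda_1}{2-\lambda_1\gamma}$ | Theorem 3.5 |
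| $U=T_i=I$ | $s<(4-\gamma)^2/4$ if $\gamma\le2$; $\ s<(4-\gamma)/\gamma$ if $\gamma\ge2$ | Theorem 3.6 |
| $U=T_i=I$, $C=H_1$, $T=0$, $\gamma>2$ | $\gamma\,(1-\sigma^2/\Vert A\Vert^2)<4$ | Corollary 3.8 |

Beyond the first two regions, there are problems on which every $\theta$ fails. Beyond the third, for each complex-linear $A$ and each $\theta$ and $r$, there is a problem on which the scheme diverges. In that case Theorem 3.7 also identifies the admissible values of $\theta r$.

The proofs rest on an inequality between consecutive projection steps (Lemma 3.1). It is a multiplier inequality of the type introduced by Zames and Falb [8] and applied to optimization by Lessard, Recht and Packard [9]. The use of a merit function other than the distance to a solution along projection steps goes back to Fukushima [10].

## 2. Preliminaries

A $u$-ism mapping is $(1/u)$-Lipschitz. The mapping $I-P_K$ is $1$-ism, and $I-U$ is $\frac12$-ism when $U$ is nonexpansive. The zeros of $I-P_K(I-\beta S)$ form $VI(K,S)$.

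The next lemma is the composition rule mentioned above. We include its short proof because we also need the assertion about zeros.

**Lemma 2.1** (see [5, 6]). *Let $R$ be $a$-ism and $G$ be $b$-ism, with $4ab>1$, and let $I-R$ map into the domain of $G$. Then $B=I-(I-G)(I-R)$ is ism with constant*
$$\frac{4ab-1}{4(a+b-1)}.$$
*If $R$ and $G$ have a common zero, then the zeros of $B$ are exactly their common zeros.*

*Proof.* Put $\rho=Rx-Rx'$ and $g=G(x-Rx)-G(x'-Rx')$. Then $Bx-Bx'=\rho+g$. Since $a+b>1$,
$$
\begin{aligned}
\langle\rho+g,x-x'\rangle&\ge a\|\rho\|^2+\langle\rho,g\rangle+b\|g\|^2\\
&=\frac{(4ab-1)\|\rho+g\|^2+\|(2a-1)\rho-(2b-1)g\|^2}{4(a+b-1)}.
\end{aligned}
$$
This form is positive definite in $(\rho,g)$. Taking a common zero for $x'$ gives the last assertion. ∎

We shall use three further facts.

- **(F1)** If $\gamma<4$, then $I-P_C(I-\beta T)$ and $I-P_K(I-\beta S)$ are $(1-\gamma/4)$-ism. This is Lemma 2.1 with $a=1/\gamma$ and $b=1$.
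- **(F2)** If $R:H_2\to H_2$ is $b$-ism and $RA$ has a zero, then $rA^*RA$ is $(b/s)$-ism and has the same zeros as $RA$. This follows directly from the definition.
- **(F3)** If $B:C\to H_1$ is $b$-ism and $Bp=0$, then $VI(C,B)=B^{-1}(0)$. Indeed, $x\in VI(C,B)$ gives $b\|Bx\|^2\le\langle Bx,x-p\rangle\le0$.

The $W$-mapping is $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,i}=\lambda_iT_iU_{n,i+1}+(1-\lambda_i)I$.

**Lemma 2.2** (see [11]). *The mappings $W_n$ converge pointwise to a mapping $W$ with $F(W)=\bigcap_iF(T_i)$. The mapping $I-W$ is $\frac1{2\lambda_1}$-ism, and*
$$\|W_nx-Wx\|\le\frac{2\bar\lambda^{\,n+1}}{1-\bar\lambda}\|x-p\|\qquad(x\in C,\ p\in F(W)).$$

The ism property follows by passing to the limit in $I-W_n=\lambda_1(I-T_1U_{n,2})$. The estimate follows by summing $\|W_{n+1}x-W_nx\|\le\lambda_1\cdots\lambda_{n+1}\|T_{n+1}x-x\|$.

**Lemma 2.3.** *Let $B$ be ism on a set containing $K$. Then $VI(K,B)$ is closed and convex. If $w_n\rightharpoonup w$ and $P_K(w_n-Bw_n)-w_n\to0$, then $w\in VI(K,B)$.*

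*Proof.* By Minty's lemma, $VI(K,B)=\{w\in K:\langle Bv,v-w\rangle\ge0\ \forall v\in K\}$. Under the stated hypotheses $w\in K$, and the projection inequality gives $\liminf\langle Bw_n,v-w_n\rangle\ge0$ for $v\in K$. Monotonicity then gives $\langle Bv,v-w\rangle\ge0$. ∎

**Lemma 2.4** (see [12]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$ for large $n$. If $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$, then $a_n\to0$.*

## 3. Main Results

We begin with the tools for the convergence proofs. Given $k\ge1$ and a sequence $\{a_n\}$ of numbers or vectors, write
$$\Delta a_n=a_{n+1}-a_n,\qquad \tilde a_n=a_n+k\Delta a_n .$$
If $Q$ is a quadratic form and $Q_n=Q(a_n)$, then $Q(\tilde a_n)=\tilde Q_n+k(k-1)Q(\Delta a_n)$. Hence
$$Q(\Delta a_n)\ge0\quad\Longrightarrow\quad\tilde Q_n\le Q(\tilde a_n).\tag{3.1}$$
We also put $\psi(t)=(1-t)^2/t$. This function is strictly decreasing on $(0,1)$.

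**Lemma 3.1.** *Let $0<c<1$ and $k\ge1/c$. Let $B$ be $(c/2)$-ism on a set containing $K$, and let $p\in VI(K,B)$. For any sequence $\{w_n\}$ in the domain of $B$, put*
$$v_n=w_n-p,\qquad d_n=P_K(w_n-Bw_n)-w_n.$$
*Then there are numbers $E_n\ge0$ such that*
$$2\langle\tilde d_n,\tilde v_n\rangle+c\|\tilde d_n\|^2+\tilde E_n\le\psi(c)\|d_n-k\Delta v_n\|^2.\tag{3.2}$$

*Proof.* Put $y_n=v_n+d_n$, $t_n=Bw_n-Bp$ and $\nu_n=-d_n-t_n$. Define
$$Q_n=\langle t_n,v_n\rangle-\tfrac c2\|t_n\|^2\ge0,\qquad N_n=\langle\nu_n,y_n\rangle,\qquad g_n=\langle Bp,y_n\rangle\ge0 .$$
The vector $\nu_n-Bp$ is an outward normal to $K$ at $p+y_n$. Testing the normals against $p$ and against the neighbouring projections gives
$$N_n\ge g_n,\qquad\langle\nu_n,\Delta y_n\rangle\le\Delta g_n\le\langle\nu_{n+1},\Delta y_n\rangle .$$
In particular, $E_n:=2(Q_n+N_n-(1-c)g_n)\ge0$. Since $ck\ge1$,
$$
\begin{aligned}
\langle\tilde\nu_n,y_n+ck\Delta y_n\rangle
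&=\tilde N_n+k(ck-1)\langle\nu_{n+1},\Delta y_n\rangle-ck(k-1)\langle\nu_n,\Delta y_n\rangle\\
&\ge\tilde N_n-(1-c)k\Delta g_n\ \ge\ \tilde N_n-(1-c)\tilde g_n .
\end{aligned}
$$
By (3.1), we also have $\langle\tilde t_n,\tilde v_n\rangle-\frac c2\|\tilde t_n\|^2\ge\tilde Q_n$.

Let $\eta_n=d_n-k\Delta v_n$, so that $y_n+ck\Delta y_n=\tilde v_n+c\tilde d_n+(1-c)\eta_n$. Adding the last two inequalities and substituting $\tilde t_n=-\tilde d_n-\tilde\nu_n$ yields
$$\tfrac12\tilde E_n\le-\langle\tilde d_n,\tilde v_n\rangle-\tfrac c2\|\tilde d_n\|^2-\tfrac c2\|\tilde\nu_n\|^2+(1-c)\langle\tilde\nu_n,\eta_n\rangle .$$
The last two terms sum to at most $\frac12\psi(c)\|\eta_n\|^2$. ∎

The next lemma handles the viscosity step. In it, $\Omega$ may be any nonempty closed convex subset of $C$, and $q=P_\Omega f(q)$. Given $Z:C\to C$, we consider sequences $x_n,z_n\in C$ with
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n,\qquad\|z_n-Zx_n\|\le\varepsilon_n\|x_n-q\|,\tag{3.3}$$
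where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Put $e_n=x_{n+1}-Zx_n$. When a sequence $D_n\ge0$ has been specified, $\mathcal O_n$ denotes any term bounded in modulus by $\|e_n\|(\|e_n\|+\sqrt{D_n})$ times a constant independent of $n$.

**Lemma 3.2.** *Assume (3.3). Suppose that numbers $V_n,D_n\ge0$ and constants $\delta,\kappa>0$ satisfy:*

1. *$\delta\|x_n-q\|^2\le V_n\le\kappa(\|x_n-q\|^2+D_n)$ and $\|Zx_n-x_n\|^2\le\kappa D_n$;*
2. *$\Delta V_n\le-\delta D_n+2\langle e_n,x_n-q\rangle+\mathcal O_n$;*
3. *if $D_{n_j}\to0$ and $x_{n_j}\rightharpoonup x^*$, then $x^*\in\Omega$.*

*Then $x_n\to q$.*

*Proof.* Put $X_n=\|x_n-q\|$ and $\chi_n=\langle f(q)-q,x_n-q\rangle$. We have
$$e_n=\alpha_n(f(x_n)-x_n)+\alpha_n(x_n-Zx_n)+(1-\alpha_n)(z_n-Zx_n).$$
Therefore $\|e_n\|^2=O\big(\alpha_n^2(1+X_n^2+D_n)+\varepsilon_n^2X_n^2\big)$, and
$$\langle e_n,x_n-q\rangle\le-(1-\alpha)\alpha_nX_n^2+\alpha_n\chi_n+\alpha_nX_n\sqrt{\kappa D_n}+\varepsilon_nX_n^2 .$$
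By Young's inequality, there is $\kappa'$ such that, for large $n$,
$$
\begin{aligned}
V_{n+1}&\le V_n-\tfrac\delta2D_n-(1-\alpha)\alpha_nX_n^2+2\alpha_n\chi_n+\kappa'(\alpha_n^2+\varepsilon_nV_n)\\
&\le(1-\mu\alpha_n+\kappa'\varepsilon_n)V_n+\alpha_nb_n ,
\end{aligned}
$$
where $\mu=(1-\alpha)/\kappa$ and $b_n=2\chi_n+\kappa'\alpha_n-\delta D_n/(4\alpha_n)$.

Since $\chi_n=O(\sqrt{V_n})$, we have $b_n\le\mu V_n/2+\kappa''$ for some $\kappa''$. Thus $V_{n+1}\le(1+\kappa'\varepsilon_n)\max\{V_n,2\kappa''/\mu\}$ for large $n$. Hence $\{V_n\}$ and $\{x_n\}$ are bounded.

Suppose that $b_n\ge b>0$ along a subsequence. Along it $D_n=O(\alpha_n)\to0$, so a further subsequence of $\{x_n\}$ converges weakly to some $x^*\in\Omega$. Then $b\le2\langle f(q)-q,x^*-q\rangle\le0$, a contradiction. So $\limsup b_n\le0$, and Lemma 2.4 gives $V_n\to0$. ∎

We apply the two lemmas to a product of two projection steps. The first of these steps may be arbitrarily long.

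**Proposition 3.3.** *For $0<\lambda<c<1$ there is $\theta_0=\theta_0(c,\lambda)\in(0,1)$ with the following property. Let $B:C\to H_1$ be $(c/2)$-ism, let $G:C\to H_1$ be $\frac1{2\lambda}$-ism, and suppose that $\Omega=VI(C,B)\cap G^{-1}(0)$ is nonempty. If $0<\theta\le\theta_0$ and*
$$Z=(1-\theta)I+\theta P_C(I-G)P_C(I-B),$$
*then every sequence satisfying (3.3) converges strongly to $q$.*

*Proof.* The set $\Omega$ is closed and convex by Lemma 2.3 and (F3). Translate so that $q=0$. Assume $\theta\le c$, and put $k_0=1/(1-\lambda)$ and $k=k_0/\theta\ge1/c$. Within this proof, set
$$y_n=P_C(x_n-Bx_n),\qquad g_n=Gy_n,\qquad h_n=P_C(y_n-g_n),$$
$$d_n=y_n-x_n,\qquad\mu_n=y_n-g_n-h_n,\qquad w_n=h_n-x_n=d_n-g_n-\mu_n,$$
$$\xi_n=x_n+k_0w_n=h_n+(k_0-1)w_n,\qquad\eta_n=y_n-\xi_n=d_n-k_0w_n .$$
These are Lipschitz functions of $x_n$, with constants depending only on $c$ and $\lambda$. Moreover,
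$$\Delta x_n=\theta w_n+e_n,\qquad\tilde x_n=\xi_n+ke_n,\qquad\Delta\xi_n=\theta\tilde w_n+e_n.\tag{3.4}$$

*Step 1. Definition of $D_n$.* The vector $\mu_n$ is an outward normal to $C$ at $h_n$, and $0,x_n,y_n,h_{n+1}\in C$. Hence
$$\langle\mu_n,w_n\rangle\ge0,\quad J_n:=\langle\mu_n,\xi_n\rangle\ge0,\quad\langle\mu_n,\eta_n\rangle\le0,\quad\langle\mu_n,\Delta h_n\rangle\le0.\tag{3.5}$$
Put $\Gamma_n=2\langle g_n,y_n\rangle-\|g_n\|^2/\lambda\ge0$. Consider the positive definite form
$$\Pi(d,g)=c\|d\|^2-2\langle g,d\rangle+\frac{\|g\|^2}\lambda=(c-\lambda)\|d\|^2+\frac{\|g-\lambda d\|^2}\lambda,$$
and write $\Pi_n=\Pi(d_n,g_n)$. Since $g_n-\lambda d_n=(1-\lambda)\eta_n-\mu_n$, (3.5) gives
$$\Pi_n\ge(c-\lambda)\|d_n\|^2+\psi(\lambda)\|\eta_n\|^2+\|\mu_n\|^2/\lambda.\tag{3.6}$$

Let $E_n$ be given by Lemma 3.1 for $B$, the set $C$, the point $0$ and the sequence $\{x_n\}$. Define
$$D_n=E_n+\Gamma_n+2J_n+\Pi_n .$$
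The vectors $d_n,g_n,\mu_n,\eta_n,w_n$ are all $O(\sqrt{D_n})$, with constants depending only on $c$ and $\lambda$. By the Lipschitz property, $\tilde d_n$ and $\tilde g_n$ are $O(\sqrt{D_n}+\|e_n\|)$ for fixed $\theta$.

*Step 2. Three inequalities.* Lemma 3.1, (3.1) and (3.4) give
$$2\langle\tilde d_n,\xi_n\rangle\le-\tilde E_n-c\|\tilde d_n\|^2+\psi(c)\|\eta_n\|^2+\mathcal O_n,$$
$$-2\langle\tilde g_n,\xi_n\rangle\le-\tilde\Gamma_n+2\langle\tilde g_n,\tilde d_n\rangle-\|\tilde g_n\|^2/\lambda+\mathcal O_n .$$
Next, expansion gives
$$\tilde J_n=\langle\tilde\mu_n,\xi_n\rangle+k\langle\mu_n,\Delta\xi_n\rangle+k\langle\Delta\mu_n,\Delta\xi_n\rangle.$$
As $\Delta\xi_n=k_0\Delta h_n-(k_0-1)(\theta w_n+e_n)$, (3.5) shows that $\langle\mu_n,\Delta\xi_n\rangle\le\mathcal O_n$. Thus
$$-2\langle\tilde\mu_n,\xi_n\rangle\le-2\tilde J_n+2k\langle\Delta\mu_n,\Delta\xi_n\rangle+\mathcal O_n .$$
Add the three inequalities, and use $\Pi(\tilde d_n,\tilde g_n)\ge\tilde\Pi_n$ and (3.6). With $\omega=\psi(c)/\psi(\lambda)<1$, we obtain
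$$2\langle\tilde w_n,\xi_n\rangle\le-\tilde D_n+\omega D_n+2k\langle\Delta\mu_n,\Delta\xi_n\rangle+\mathcal O_n.\tag{3.7}$$

*Step 3. Descent.* Let $V_n=\|\xi_n\|^2+k_0D_n$. Condition 1 of Lemma 3.2 holds by Step 1. By (3.4), (3.7) and $\theta k=k_0$,
$$\Delta V_n\le-\theta(1-\omega)D_n+\|\Delta\xi_n\|^2+2k_0\langle\Delta\mu_n,\Delta\xi_n\rangle+2\langle e_n,x_n\rangle+\mathcal O_n .$$
The second and third terms on the right are $O(\|\Delta x_n\|^2)$. Their sum is therefore at most $\kappa_0\theta^2D_n+\mathcal O_n$, where $\kappa_0>0$ depends only on $c$ and $\lambda$. Condition 2 follows for
$$\theta\le\theta_0:=\min\{c,(1-\omega)/(2\kappa_0)\}.$$

*Step 4. Weak limits.* Suppose that $D_n\to0$ and $x_n\rightharpoonup x^*$ along a subsequence. Then $d_n\to0$ and $g_n\to0$ along it. Lemma 2.3 gives $x^*\in VI(C,B)$. Also
$$\|g_n-Gx^*\|^2\le2\lambda\langle g_n-Gx^*,y_n-x^*\rangle\to0,$$
so $Gx^*=0$. Lemma 3.2 now applies. ∎

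The counterexamples use the following construction.

**Lemma 3.4.** *Let $w,l\in\mathbb R^2\setminus\{0\}$ satisfy*
$$\|w\|^2-\|l\|^2-(1-\tfrac\gamma2)\|w-l\|^2\ge\tfrac\gamma2(\|w\|-\|l\|)^2.\tag{3.8}$$
*Then there is a linear $u$-ism mapping $S_0$ such that $\nu:=w-\beta S_0w-l$ satisfies*
$$\langle\nu,l\rangle\ge0,\qquad\nu=(1-\tfrac\gamma2)(w-l)+\tfrac\gamma2(\|w\|-\|l\|)\frac l{\|l\|}.$$

*Proof.* Let $O$ be the rotation with $Ow=\|w\|\,l/\|l\|$, and put $S_0=(I-O)/(2u)$. The formula for $\nu$ follows. Expansion shows that $2\langle\nu,l\rangle$ is the left side of (3.8) minus its right side. ∎

For small $\varepsilon>0$, write $[a;b]=(1-\varepsilon^2a,\,-\varepsilon b)\in\mathbb R^2$. Its squared norm is $1+\varepsilon^2(b^2-2a)+O(\varepsilon^4)$. Thus $w=[a;b]$ and $l=[a';b']$ satisfy (3.8) for all small $\varepsilon$ whenever
$$(b^2-2a)-(b'^2-2a')>(1-\tfrac\gamma2)(b-b')^2.\tag{3.9}$$

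We first treat the full scheme. For $\gamma<2$ and $0<\lambda<1$, put
$$s_1(\gamma,\lambda)=\frac{4-\gamma-2\lambda}{2-\lambda\gamma}=1+\frac{(2-\gamma)(1-\lambda)}{2-\lambda\gamma}.$$

**Theorem 3.5.** *Under the standing assumptions, the following hold for (1.1).*

*(a) If $\gamma<2$ and $s<s_1(\gamma,\lambda_1)$, there is $\theta_0\in(0,1)$, depending only on $\gamma,s,\lambda_1$, such that $x_n\to q$ whenever $\theta\le\theta_0$.*

*(b) If $\gamma\ge2$, or if $\gamma<2$ and $s>s_1(\gamma,\lambda_1)$, there are data in dimension at most two for which $\{x_n\}$ is constant and lies outside $\Omega$, for every $\theta$ and $\{\alpha_n\}$.*

*Proof.* Write $\lambda=\lambda_1$ and $s_1=s_1(\gamma,\lambda)$.

(a) By (F1) and Lemma 2.1, $I-UP_K(I-\beta S)$ is $\frac12$-ism with zero set $VI(K,S)\cap F(U)$. Define
$$G_0=rA^*\big(I-UP_K(I-\beta S)\big)A,\qquad B=I-(I-G_0)P_C(I-\beta T).\tag{3.10}$$
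Apply Lemma 2.1 with $a=1-\gamma/4$ and $b=1/(2s)$, using (F1) and (F2). We have $4ab>1$, because $s<s_1<2-\gamma/2$. So $B$ is $(c_1/2)$-ism, where
$$c_1=\frac{4ab-1}{2(a+b-1)}=\frac{4-\gamma-2s}{2-\gamma s},$$
and the denominators are positive. The inequality $c_1>\lambda$ is equivalent to $s<s_1$.

Choose $c\in(\lambda,\min\{1,c_1\})$ and put $G=I-W$. By (F2), (F3) and Lemmas 2.1 and 2.2, $VI(C,B)\cap G^{-1}(0)=\Omega$. In (1.1) we have
$$z_n=(1-\theta)x_n+\theta W_nP_C(I-B)x_n.$$
The mapping $P_C(I-B)$ is Lipschitz and fixes $q$, and $P_C(I-G)=W$. Hence Lemma 2.2 gives (3.3) with $\varepsilon_n=O(\bar\lambda^n)$. Proposition 3.3 completes the proof.

(b) Example 1.1 covers $\gamma\ge2$. For $\gamma<2$, let $j=(2-\gamma)/(2-\lambda\gamma)\in(0,1)$. Then
$$1+\lambda(1-\lambda)j^2+(1-\tfrac\gamma2)(1-\lambda j)^2=s_1.\tag{3.11}$$
Choose $a$ with $s_1<2a<s$, and choose $a'$ slightly larger than $j^2/2$. Set
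$$h=[0;0],\quad x'=[a';j],\quad x=(1-\lambda)h+\lambda x',\quad y=[a;1],\quad l=[a-a/s;\,0].$$
For small $\varepsilon$ we have $\|x'\|<\|h\|$ and $\|l\|<\|y\|$. By (3.11), the pair $(x,y)$ satisfies (3.9). Let $S_0$ and $\nu$ be given by Lemma 3.4 for this pair.

Take $H_1=H_2=K=\mathbb R^2$, $A=I$, $r=s$, $S=0$, and
$$C=\operatorname{conv}\{0,h,x',y\},\qquad T=S_0+\nu/\beta .$$
Let $U$ and $U'$ be linear nonexpansive mappings with $Uy=l$ and $U'h=x'$. Put $T_1=P_CU'$ and $T_i=I$ for $i\ge2$.

Lemma 3.4 gives $\nu=\big(0,\varepsilon(1-\frac\gamma2)(1-\lambda j)\big)+O(\varepsilon^2)$. Hence $\langle\nu,h-y\rangle$ and $\langle\nu,x'-y\rangle$ are positive for small $\varepsilon$. Since $\langle\nu,y\rangle\ge0$, the functional $\langle\nu,\cdot\rangle$ is nonnegative on $C$. Therefore $0\in\Omega$.

On the other hand, $P_C(x-\beta Tx)=y\ne x$, so $x\notin\Omega$. The set $C$ lies in the closed lower half-plane and contains $h=(1,0)$. Thus
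$$P_C\big(y+s(Uy-y)\big)=P_C\big(1,\varepsilon(s-1)\big)=h,\qquad W_nh=x .$$
With $f\equiv x$ and $x_1=x$, we obtain $x_n=x$ for all $n$. ∎

Without the fixed point constraints, the bound $\beta<2u$ can be crossed. Put
$$
s_2(\gamma)=\begin{cases}(4-\gamma)^2/4,&0<\gamma\le2,\\ (4-\gamma)/\gamma,&2\le\gamma\le4,\\0,&\gamma\ge4.\end{cases}
$$

**Theorem 3.6.** *Consider (1.1) under the standing assumptions, with $U=I$ and $T_i=I$ for all $i$.*

*(a) If $s<s_2(\gamma)$, there is $\theta_0\in(0,1)$, depending only on $\gamma$ and $s$, such that $x_n\to q$ whenever $\theta\le\theta_0$.*

*(b) If $s>s_2(\gamma)$, there are data in $\mathbb R^2$, with $T$ and $S$ affine, for which $\{x_n\}$ is constant and lies outside $\Omega$, for every $\theta$ and $\{\alpha_n\}$.*

*Proof.* (a) Here $\gamma<4$. Put $a=1-\gamma/4$. By (F1) and (F2), the mapping $G_0$ of (3.10) is $(a/s)$-ism, with zero set $A^{-1}(VI(K,S))$.

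If $\gamma<2$, then $4a^2/s>1$. By Lemma 2.1 and (F3), the mapping $B$ of (3.10) is ism and $VI(C,B)=\Omega$. Apply Proposition 3.3 with $G=0$, with $c$ sufficiently small, and with $\lambda=c/2$.

If $\gamma\ge2$, put $\lambda=2s/(4-\gamma)$. Then $\lambda<2/\gamma\le1$. Apply Proposition 3.3 with $B=\beta T$, $G=G_0$ and any $c\in(\lambda,2/\gamma)$.

(b) Let $b=1$ if $\gamma\ge2$, and $b=2s/(4-\gamma)$ if $\gamma<2$. In both cases $b\ge1$, and $s>s_2(\gamma)$ allows us to choose $a$ with
$$1-\frac\gamma4<a<b-\Big(1-\frac\gamma4\Big)\frac{b^2}s .$$
Set $x=[0;0]$, $y=[a;1]$ and $l=[a-a/s;\,1-b/s]$. The two inequalities above are exactly (3.9) for the pairs $(x,y)$ and $(y,l)$. For small $\varepsilon$, Lemma 3.4 gives corresponding pairs $(S_0,\nu)$ and $(S,\nu')$.

Take $A=I$, $r=s$, and
$$C=\operatorname{conv}\{0,x,y\},\qquad K=\{v:\langle\nu',v-l\rangle\le0\}.$$
Then $0\in VI(K,S)$ and $P_K(y-\beta Sy)=l$.

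If $\langle\nu,x-y\rangle\le0$, then $\nu$ is an outward normal to $C$ at $y$, and we take $T=S_0$. Otherwise $\langle\nu,\cdot\rangle\ge0$ on $C$, and we take $T=S_0+\nu/\beta$. In either case $0\in VI(C,T)$ and $P_C(x-\beta Tx)=y\ne x$. So $0\in\Omega$ and $x\notin\Omega$. Finally,
$$P_C\big(y+s(l-y)\big)=P_C\big(1,\varepsilon(b-1)\big)=x.$$
Take $f\equiv x$ and $x_1=x$. ∎

We now keep only the constraint $Ap\in VI(K,S)$. With $C=H_1$, $T=0$, $U=T_i=I$ and $\tau=\theta r$, the scheme becomes
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\Big(x_n+\tau A^*\big(P_K(I-\beta S)-I\big)Ax_n\Big).\tag{3.12}$$
Here the answer depends on both ends of the spectrum of $AA^*$.

We call $A$ *of complex type* if $H_2$ is a complex Hilbert space with inner product $(\cdot,\cdot)$, the real inner product is $\operatorname{Re}(\cdot,\cdot)$, and $AA^*$ is complex-linear. Every complex-linear operator is of complex type. So is $A_0\oplus A_0$ for every real operator $A_0$.

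**Theorem 3.7.** *Let $\beta>2u$, and put $c=2u/\beta$ and $\varphi(t)=\sqrt{c(c-t)}$. Let $m$ and $L$ be the least and greatest points of the spectrum of $M=\tau AA^*$.*

*(a) If $L<c$ and*
$$(1-c)(L-m)<L\varphi(m)+m\varphi(L),\tag{3.13}$$
*then, under the standing assumptions, (3.12) converges strongly to $q$.*

*(b) Suppose that $L>c$. Alternatively, suppose that $L\le c$, that (3.13) is strictly reversed, and that $A$ is of complex type. Then there are a closed subspace $K$, a linear $u$-ism mapping $S$ and a point $x_1$ such that (3.12) with $f=0$ satisfies $\|x_n\|\to\infty$ for every admissible $\{\alpha_n\}$, although $0\in\Omega$.*

*Proof.* *Step 1. Choice of $k$ in (a).* Put
$$k=\frac{\varphi(m)+\varphi(L)}{L\varphi(m)+m\varphi(L)},\qquad\Lambda=\frac{(1-c)(L-m)}{L\varphi(m)+m\varphi(L)}<1 .$$
Then $k\ge1/L>1/c$. The concave function $\Lambda\varphi(t)-(1-c)|1-kt|$ vanishes at $m$ and at $L$, so it is nonnegative on $[m,L]$. By the spectral theorem,
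$$\psi(c)\|(I-kM)d\|^2\le\Lambda^2\,\Pi(d),\qquad\Pi(d):=\langle(cI-M)d,d\rangle\ge(c-L)\|d\|^2.\tag{3.14}$$

*Step 2. Proof of (a).* Let $d_n=P_K(I-\beta S)Ax_n-Ax_n$. Then (3.3) holds with $z_n=Zx_n=x_n+\tau A^*d_n$. Apply Lemma 3.1 with $B=\beta S$, $p=Aq$ and $w_n=Ax_n$. Define
$$\xi_n=x_n-q+k\tau A^*d_n,\qquad D_n=E_n+\Pi(d_n),\qquad V_n=\|\xi_n\|^2+k\tau D_n .$$
Direct substitution gives
$$\tilde v_n=A\xi_n+kAe_n,\quad\Delta\xi_n=\tau A^*\tilde d_n+e_n,\quad d_n-k\Delta v_n=(I-kM)d_n-kAe_n .$$
Since $d_n$ is a Lipschitz function of $x_n$, we have $\tilde d_n=O(\sqrt{D_n}+\|e_n\|)$. By (3.2), (3.1) and (3.14),
$$
\begin{aligned}
\Delta\|\xi_n\|^2&=2\tau\langle\tilde d_n,\tilde v_n\rangle+\tau\langle M\tilde d_n,\tilde d_n\rangle+2\langle e_n,x_n-q\rangle+\mathcal O_n\\
&\le-\tau\tilde D_n+\tau\Lambda^2D_n+2\langle e_n,x_n-q\rangle+\mathcal O_n .
\end{aligned}
$$
Consequently,
$$\Delta V_n\le-\tau(1-\Lambda^2)D_n+2\langle e_n,x_n-q\rangle+\mathcal O_n.$$
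Conditions 1 and 3 of Lemma 3.2 follow from (3.14) and Lemma 2.3. This proves (a).

*Step 3. The case $L>c$.* Take $K=H_2$ and $S=I/u$. Then
$$x_{n+1}=(1-\alpha_n)\big(I-(2/c)\tau A^*A\big)x_n.$$
Fix $L'\in(c,L)$ and choose $x_1\ne0$ in the spectral subspace of $\tau A^*A$ for $[L',L]$. Then $\|x_{n+1}\|\ge(1-\alpha_n)(2L'/c-1)\|x_n\|$, so $\|x_n\|\to\infty$.

*Step 4. A test vector for the remaining case.* Now $m<L\le c$. We claim that some $\zeta\in H_2$ satisfies
$$(1-c)^2\big(\|M\zeta\|^2\|\zeta\|^2-\langle M\zeta,\zeta\rangle^2\big)>c\,\langle(cI-M)\zeta,\zeta\rangle\,\|M\zeta\|^2.\tag{3.15}$$
Take $\zeta=\sqrt t\,\zeta_1+\zeta_2$ with $t>0$, where $\zeta_1,\zeta_2$ are unit vectors in the spectral subspaces of $M$ for short intervals around $m$ and $L$. Divide (3.15) by $t$ and let the intervals shrink. The left side tends to $(1-c)^2(L-m)^2$, and the right side tends to
$$L^2\varphi(m)^2+m^2\varphi(L)^2+t\,m^2\varphi(m)^2+t^{-1}L^2\varphi(L)^2 .$$
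The infimum of this expression over $t>0$ is $(L\varphi(m)+m\varphi(L))^2$. Since (3.13) is strictly reversed, the claim follows.

*Step 5. An expanding orbit.* For $z\in\mathbb C$, put
$$v=M\zeta,\qquad y=v+(z-1)\zeta,\qquad w=v+c(z-1)\zeta .$$
If $|z|=1$, then $2\operatorname{Re}(z-1)=-|z-1|^2$. Since $(v,\zeta)$ is real,
$$\|w\|^2-\|v\|^2=c|z-1|^2\langle(cI-M)\zeta,\zeta\rangle.$$
Comparing the Gram determinants of $(w,y)$ and $(v,\zeta)$ gives
$$\|w\|^2\|y\|^2-|(w,y)|^2=(1-c)^2|z-1|^2\big(\|v\|^2\|\zeta\|^2-\langle v,\zeta\rangle^2\big).$$
As $z\to1$ we have $y\to v$. So these identities and (3.15) give $|(w,y)|<\|v\|\|y\|$ for some $z$ on the unit circle. By continuity, the same inequality holds for some $z$ with $|z|>1$. Fix such a $z$.

Let $K=\mathbb Cy$. Then $\|P_Kw\|<\|v\|$, so there is a complex-linear mapping $O$ with $\|O\|<1$ and $Ov=P_Kw$. The mapping $S=(I-O)/(2u)$ is $u$-ism, and
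$$P_K(v-\beta Sv)=c^{-1}P_K\big((c-1)v+w\big)=y .$$
Therefore the complex-linear mapping $\Phi=I+M\big(P_K(I-\beta S)-I\big)$ satisfies $\Phi v=zv$.

Take $x_1=\tau A^*\zeta$, so that $Ax_1=v$. Since $Ax_{n+1}=(1-\alpha_n)\Phi Ax_n$, we get
$$\|Ax_{n+1}\|=|z|^n\prod_{i=1}^n(1-\alpha_i)\,\|v\|\to\infty .$$
This completes the proof. ∎

**Corollary 3.8.** *Let $\sigma=\inf_{\|v\|=1}\|A^*v\|$, and put*
$$\beta^*=\frac{4u}{1-\sigma^2/\|A\|^2}\in[4u,\infty].$$

*(a) If $2u<\beta<\beta^*$, then (3.12) converges strongly to $q$ for all sufficiently small $\tau$. The bound on $\tau$ depends only on $\gamma$, $\sigma$ and $\|A\|$.*

*(b) If $\beta>\beta^*$ and $A$ is of complex type, then for each $\tau>0$ there is a consistent problem on which (3.12) diverges.*

*Proof.* Here $m=\tau\sigma^2$ and $L=\tau\|A\|^2$. Divide (3.13) by $\tau$. Its left side becomes $(1-c)(\|A\|^2-\sigma^2)$. Its right side is at most $c(\|A\|^2+\sigma^2)$ when $L\le c$, and tends to this value as $\tau\to0$. The first of these two numbers is smaller than the second when $\beta<\beta^*$, and larger when $\beta>\beta^*$. Apply Theorem 3.7. ∎

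**Remark 3.9.** (a) The infimum of $s_1(\gamma,\lambda_1)$ is $1$. Thus the constant in the condition $r<1/\|A\|^2$ of [2] is the best one that is independent of the other parameters. For fixed $\beta<2u$ and $\lambda_1$, it can always be increased when $\theta$ is small.

(b) All three regions are strictly larger than those obtained by applying Lemma 2.1 alone.

- For the full scheme, that lemma gives the bound of Theorem 3.5 with $\lambda_1$ replaced by the larger number $1/(2-\lambda_1)$.
- For $U=T_i=I$, it gives $s<3-\gamma$. This range is empty at $\beta=3u$, where the true threshold is $s=1/3$.
- For (3.12), it gives $\gamma<4$ and $L<2-\gamma/2$. For $2<\gamma<4$, Theorem 3.7 allows every $L<2/\gamma$. If $\sigma^2=0.9\|A\|^2$, it also allows every $\beta\in(2u,40u)$ for small $\tau$.

(c) When $AA^*$ is a multiple of the identity and $L<c$, condition (3.13) holds automatically. The obstruction it describes therefore comes from the split structure.

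(d) We have not settled the boundary cases, the largest admissible $\theta$ in Theorems 3.5 and 3.6, or the case of varying $\beta_n$. Condition (3.13) is sharp among conditions involving only $c,m,L$, already in $\mathbb R^4$. We do not claim that it is necessary for an individual operator that is not of complex type.

## References

[1] Y. Censor, A. Gibali, and S. Reich, "Algorithms for the split variational inequality problem," *Numerical Algorithms*, vol. 59, pp. 301–323, 2012.

[2] Z. He and W.-S. Du, "Viscosity iterative schemes for finding split common solutions of variational inequalities and fixed point problems," *Abstract and Applied Analysis*, vol. 2012, Article ID 470354, 2012.

[3] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

[4] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM Journal on Optimization*, vol. 31, 2021; arXiv:1908.07449.

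[5] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," *Fixed Point Theory and Algorithms for Sciences and Engineering*, 2021; arXiv:1912.13165.

[6] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *Journal of Global Optimization*, vol. 82, pp. 351–373, 2022.

[7] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," *Optimization*, vol. 64, 2015; arXiv:1403.6312.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

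[10] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

[11] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[12] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
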